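\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, dsfont, hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hX}{\widehat X}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Heavy-Tailed States and the Long-Run Dynamics\\ of Multi-Agent Q-Learning in Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the homogenized dynamics of Q-learning, each state learns at a speed proportional to its frequency. We show that this fact can decide the long-run outcome of a game. Each agent runs ordinary tabular Q-learning with one constant learning rate, and its state includes a private label that has no effect on the game. If the label frequencies are spread over many orders of magnitude, as under Zipf's law, the agent has small swap regret in every finite Markov game against arbitrary rivals. For $\varepsilon$-greedy agents this spread is also necessary. In self-play the dynamics homogenize a second time, on a logarithmic clock: they follow a smoothed Harsanyi--Selten tracing procedure for as long as its path is regular, with an error bound independent of the horizon. As consequences, memoryless agents cannot collude in Bertrand markets, and in the homogenized repeated prisoner's dilemma, agents who start from history-independent tables learn to defect, whatever their memory and patience.
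\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Independent Q-learners can reach supra-competitive prices, with a memory of past prices \cite{calvano} and even without one \cite{banchio}. Banchio and Mantegazza \cite{banchio} traced the second phenomenon to stale estimates of rarely played actions. They showed that it disappears if the algorithm is changed so that all actions are updated at the same speed. Kerzreho \cite{kerzreho} carried their fluid approximation over to Markov games by averaging over the stationary law of the state. The resulting ordinary differential equation (ODE) is justified on finite horizons, and its long-run behavior, on which the collusion question turns, was left open.

Long-run theorems on collusion between Q-learners mostly treat particular games, such as the stateless prisoner's dilemma and Bertrand competition with vanishing exploration \cite{dolgopolov,xuzhao}. Guarantees valid in all games are known for other algorithms. Vanishing swap regret leads to correlated equilibrium \cite{fostervohra} and has been proposed as a regulatory standard of non-collusion \cite{hartline}. Q-learning is the usual foil for learners that provably do not collude \cite{nisan}.

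We start from a feature of Kerzreho's ODE that has no stateless counterpart: the drift of a table entry is multiplied by the frequency of its state. A learner with a single learning rate therefore runs on as many time scales as there are orders of magnitude among its state frequencies. This is relevant whenever an algorithm conditions on heavy-tailed data, such as search queries or customer types. We isolate the effect by giving each agent a private label that affects neither rewards nor transitions. Labels of this kind were studied by simulation in \cite{xuzhangzhao}, but there the irrelevant labels are public and equally likely, so the mechanism below is absent.

\subsection{Contributions}

Everything is governed by one number $h$, the largest total probability of a set of labels whose frequencies are within a factor two of each other. It equals $1$ for equally likely labels, however many there are, and is of order $1/\log K$ for Zipf's law on $K$ labels.

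First, we determine when unmodified $\varepsilon$-greedy Q-learning with such labels is a no-regret algorithm. With suitable parameters, its long-run swap regret is $\mathcal O((h\log(2/h))^{1/3})$ in every finite Markov game, against every rival. In one fixed game, even its external regret is at least a constant times $h$ for all parameters. The upper bound extends to every choice rule that explores, and it needs no continuity, ergodicity or stability.

Second, we describe the learning curve. For small $h$, the aggregate behavior along Kerzreho's ODE is within $\mathcal O(h\log(2/h))$ of the solution of a fixed-point equation, uniformly in time, as long as that solution is regular. The equation is a smoothed form of the tracing procedure, which Harsanyi and Selten introduced as a model of reasoning before play \cite{harsanyi,hs}. We prove matching statements for the stochastic process. Applications include the absence of collusion with memory, convergence in Jordan's game, and the selection of risk-dominant equilibria.

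Several ideas are borrowed. The observation that a bounded sequence varies little at most time scales underlies Drucker's forecaster \cite{drucker} and recent multi-scale algorithms for swap regret and calibration \cite{dagan,pengrub,peng,fishelson}, which are the closest relatives of our first theorem. Those algorithms are built for the purpose, whereas here the scales come from the data and the learner uses bootstrapped bandit updates. Unequal speeds are known to damp oscillations, across players \cite{leslie} and in delay equations \cite{atay}. A tracing procedure for Markov games, different from ours, is used as a computational method in \cite{herings}. We are not aware of an earlier swap regret bound for unmodified Q-learning, or of a derivation of the tracing procedure from it.

\subsection{Structure}

Section \ref{sec2} defines the learners and the tracing path. Section \ref{sec3} states and proves the three theorems. Section \ref{sec4} applies them to collusion and equilibrium selection, and Section \ref{sec5} examines their scope. The lemmas are proved in the appendix.

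\section{Framework} \label{sec2}

\subsection{Definitions}

\begin{definition}[Markov Game]
A finite Markov game consists of finite sets of players $\mathcal I$, states $\mathcal S$ and actions $\mathcal A^i$, an initial law on $\mathcal S$, a kernel $T:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$ with $\mathcal A=\prod_i\mathcal A^i$, and rewards $R^i:\mathcal S\times \mathcal A\to\mathbb R$. The discount factor is $\gamma\in[0,1)$. The state is \emph{exogenous} if $T$ does not depend on the actions.
\end{definition}

\begin{definition}[Label Law]
A label law is a probability vector $p_1\ge\dots\ge p_K>0$. Its concentration is
\[
h=\max_{u>0}\sum_{\ell\,:\,u\le p_\ell\le 2u}p_\ell,\qquad\text{and we write}\quad \bar h=h\log(2/h).
\]
Zipf's law is $p_\ell\propto 1/\ell$.
\end{definition}

\begin{definition}[Labelled Q-learner]
A labelled Q-learner for player $i$ has a learning rate $\alpha\in(0,1]$, a measurable choice rule $\sigma:\mathbb R^{\mathcal A^i}\to\Delta(\mathcal A^i)$ and a table $Q_t(\ell,s,a)$. At time $t$ it privately observes a fresh independent label $\ell_t\sim p$. It draws $a_t$ from $\sigma(Q_t(\ell_t,s_t,\cdot))$, receives the reward $r_t$, and changes the visited entry to
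\[
Q_{t+1}(\ell_t,s_t,a_t)=(1-\alpha)Q_t(\ell_t,s_t,a_t)+\alpha Y_t,\qquad Y_t=r_t+\gamma\max_b Q_t(\ell_{t+1},s_{t+1},b).
\]
\end{definition}

This is the algorithm of \cite{watkins} with state $(\ell,s)$. We omit the index $i$ when a single agent is concerned. The \emph{$\varepsilon$-greedy} rule plays uniformly at random with probability $\varepsilon$, and otherwise plays a maximizer. The \emph{softmax} rule plays uniformly at random with probability $\varepsilon$, and otherwise with weights $e^{Q(a)/\tau}$.

\subsection{Homogenized Process and Tracing Path}

Let all players be labelled Q-learners with the same $p$ and $\alpha$ and with independent labels. Write $Q(\ell)=(Q^i(\ell,\cdot,\cdot))_{i\in\mathcal I}$. Let $\Phi$ send such a profile of tables to its policies and values, and let $z$ be their aggregate:
\[
\Phi(Q(\ell))=\Big(\sigma^i\big(Q^i(\ell,s,\cdot)\big),\ \max_aQ^i(\ell,s,a)\Big)_{i,s},\qquad z=(x,V)=\sum_\ell p_\ell\,\Phi(Q(\ell)).
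\]
Thus $x^i(s)$ is the mixed action that the rivals of $i$ face in state $s$. The mean target of an update is
\[
q^i(z)(s,a)=\E_{a^{-i}\sim x^{-i}(s)}\Big[R^i(s,a,a^{-i})+\gamma\sum_{s'}T(s,a,a^{-i})(s')\,V^i(s')\Big].
\]
If $\mu_x$ is the stationary law of $s$ under $x$, the ODE of \cite{kerzreho} for the game whose state includes all labels is
\begin{equation}\label{eq:ode}
\frac{d}{dt}Q^i(\ell,s,a)=\alpha\,p_\ell\,\mu_x(s)\,\sigma^i\big(Q^i(\ell,s,\cdot)\big)(a)\,\big[q^i(z)(s,a)-Q^i(\ell,s,a)\big].
\end{equation}
Here $\alpha$ only fixes the unit of time. The convergence theorem of \cite{kerzreho} concerns times of order $1/\alpha$ with $K$ fixed, and our proofs do not use it.

Fix $H$ with $|R^i|\le(1-\gamma)H$. Let $Z$ be the set of pairs $(x,V)$ with $x^i(s)\in\Delta(\mathcal A^i)$ and $|V^i(s)|\le H$. The \emph{response map} $F=\Phi\circ q$ sends $Z$ to itself, and it involves neither $p$ nor $\mu$.

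\begin{definition}[Tracing Path]
A tracing path from $z_0\in Z$ is a continuous map $\zeta:[0,\theta^*]\to Z$, with $\theta^*\le1$, such that
\begin{equation}\label{eq:trace}
\zeta(\theta)=\theta F(\zeta(\theta))+(1-\theta)z_0 .
\end{equation}
It is \emph{regular} if there are $c,r>0$ such that
\begin{equation}\label{eq:reg}
\big|z-z'-u\big(F(z)-F(z')\big)\big|\ge c\,|z-z'|
\end{equation}
whenever $0\le u\le\theta\le\theta^*$ and $z,z'\in Z$ are within distance $r$ of $\zeta(\theta)$. The map $F$ is \emph{globally regular} if \eqref{eq:reg} holds for all $u\in[0,1]$ and $z,z'\in Z$.
\end{definition}

With two players, one state and exact best replies, the policy part of \eqref{eq:trace} is Harsanyi's linear tracing procedure with prior $x_0$. We will show that the learners traverse the path according to the clock
\[
\theta_t=\sum_\ell p_\ell\big(1-e^{-\alpha p_\ell t}\big).
\]
Under Zipf's law this clock is logarithmic: for $b\in[0,1]$ and $t=K^b/\alpha$, we have $\theta_t\to b$ as $K\to\infty$.

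\subsection{Predictable Tables}

Let $\F_t$ contain everything that happens before the labels of time $t$ are drawn, including $s_t$. The table $Q_t$ is not $\F_t$-measurable, because the last update used $\ell_t$. Let $\hQ_t(\ell)$ be the value that $Q_t(\ell,\cdot,\cdot)$ takes if $\ell_t=\ell$. It is $\F_t$-measurable, and its entries are within $2H\alpha$ of those of $Q_t(\ell)$. For the stochastic process we define $z_t=(x_t,V_t)$ from $\hQ_t$, so that $x_t(s_t)$ is exactly the law of $a_t$ given $\F_t$. For the ODE we put $\hQ=Q$.

By \emph{arbitrary rivals} we mean that, given $\F_t$, the joint action $a_t^{-i}$ has any law and is independent of $(\ell_t,a_t)$. Such rivals may know all past labels. Other labelled Q-learners are a special case. Put
\[
U_t(a)=R(s_t,a,a^{-i}_t)+\gamma\sum_{s'}T(s_t,a,a_t^{-i})(s')V_t(s'),\qquad q_t(a)=\E[U_t(a)\mid\F_t].
\]
In self-play, $q_t(a)=q^i(z_t)(s_t,a)$. The \emph{swap regret} is
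\[
\Reg_n=\max_{\varphi:\mathcal S\times\mathcal A^i\to\mathcal A^i}\ \frac1n\sum_{t<n}\big[U_t(\varphi(s_t,a_t))-U_t(a_t)\big].
\]
It measures the gain from one-shot deviations, with the agent's own estimates as continuation values. If the state is exogenous, these estimates cancel and $\Reg_n$ is the usual swap regret in rewards.

For a fixed entry $(\ell,s,a)$ we will always write
\[
X_t=Q_t(\ell,s,a),\quad \hX_t=\hQ_t(\ell,s,a),\quad I_t=\mathds 1\{(\ell_t,s_t,a_t)=(\ell,s,a)\},\quad w_t=\mathds 1\{s_t=s\}\,\sigma\big(\hQ_t(\ell,s,\cdot)\big)(a).
\]
The update rule and an average over $a_t^{-i}$, $s_{t+1}$ and $\ell_{t+1}$ give
\begin{equation}\label{eq:step}
X_{t+1}-X_t=\alpha I_t(Y_t-\hX_t),\qquad \E[I_t\mid\F_t]=p_\ell w_t,\qquad \E[I_tY_t\mid \F_t]=p_\ell w_t\big(q_t(a)+\mathcal O(\alpha)\big).
\end{equation}
The variable $Y_t$ is $\F_{t+2}$-measurable.

\section{Theoretical Results} \label{sec3}

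\subsection{Set up and Assumptions}

\begin{assumption}\label{a1}
The initial entries lie in $[-H,H]$, and $\sigma^i(\cdot)(a)\ge\varepsilon/\#\mathcal A^i$ for some $\varepsilon\in(0,1]$.
\end{assumption}

\begin{assumption}\label{a2}
All players are labelled Q-learners with Lipschitz choice rules, and $Q_0(\ell)$ does not depend on $\ell$. We put $z_0=\Phi(Q_0(\ell))$.
\end{assumption}

\begin{assumption}\label{a3}
For all $s,s'\in\mathcal S$, some sequence of joint actions leads from $s$ to $s'$ with positive probability.
\end{assumption}

Under Assumption \ref{a1} all entries stay in $[-H,H]$. The cost of exploration is
\[
\rho=\max_i\ \sup_{v\in[-H,H]^{\mathcal A^i}}\big(\max_a v(a)-\sigma^i(v)\cdot v\big).
\]
It is at most $2H\varepsilon$ for the $\varepsilon$-greedy rule and at most $2H\varepsilon+\tau\max_i\log\#\mathcal A^i$ for softmax. At a fixed point $(x,V)$ of $F$, the vector $V^i$ is the optimal value against $x^{-i}$, so $x$ is a stationary $\rho/(1-\gamma)$-equilibrium.

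Norms $|\cdot|$ are Euclidean. The positive constants $c,C$ may change from line to line. They may depend on the game, $\gamma$ and $H$, but never on $\alpha$, $p$, $K$ or time. In Theorem \ref{t1} they depend on the choice rule only through its Lipschitz constant, when that is used. In Theorem \ref{t3} and Lemma \ref{l4} they may depend on the choice rules and on the path.

\subsection{Main Results}

The first lemma shows that Zipf's law has the smallest possible concentration, up to a constant factor. The second gives tests for regularity.

\begin{lemma}\label{l1}
For $\Lambda\ge1$, the labels with $u\le p_\ell\le \Lambda u$ have total probability at most $h(1+\log_2\Lambda)$. Every label law has $h\ge 1/(4+2\log_2K)$, and Zipf's law has $h\le 2/\log K$.
\end{lemma}

\begin{lemma}\label{l2}
Under Assumptions \ref{a1} and \ref{a2}, the following hold.
\begin{enumerate}
\item[(i)] There is a regular tracing path with $\theta^*>0$. If $F$ is globally regular, there is a unique path on $[0,1]$, and it ends at the unique fixed point of $F$.
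\item[(ii)] A path is regular if $F$ is $C^1$ near it and, for each $\theta>0$, $DF(\zeta(\theta))$ has no real eigenvalue $\ge1/\theta$.
\item[(iii)] With one state and softmax rules, the policy part of $F$ is a map $f(x)$. It then suffices to check \eqref{eq:trace} and \eqref{eq:reg}, or the test (ii), for $f$.
\end{enumerate}
\end{lemma}

\begin{theorem}[No Swap Regret]\label{t1}
Let a labelled Q-learner satisfying Assumption \ref{a1} play any finite Markov game against arbitrary rivals. Let $\eta=\alpha$. If $\sigma$ is Lipschitz, one may instead take $\eta=\max(\alpha,h)$. Then for all $n\ge 1/(\alpha\eta p_K)$,
\[
\E\,(\Reg_n-\rho)_+\le \frac{C\delta}{\sqrt\varepsilon},\qquad\text{where}\quad \delta^2=\eta+h\log(2/\eta).
\]
In particular, the $\varepsilon$-greedy rule with $\alpha=h$ and $\varepsilon=\bar h^{1/3}$ has $\E\,\Reg_n\le C\bar h^{1/3}$.
\end{theorem}

\begin{corollary}\label{c1}
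Suppose that the state is exogenous and that all players are as in Theorem \ref{t1}. Let $\pi_n$ be the empirical law of the state and joint action up to time $n$. The expected largest violation by $\pi_n$ of a correlated equilibrium inequality of a stage game is at most $\rho+C\delta/\sqrt\varepsilon$. If each stage game has a unique correlated equilibrium $\pi^*_s$, then
\[
\E\sum_s\big|\pi_n(s,\cdot)-\pi_n(s)\,\pi_s^*\big|\le C\big(\rho+\delta/\sqrt\varepsilon\big).
\]
\end{corollary}

\begin{theorem}[Necessity]\label{t2}
For every $\gamma\in[0,1)$ there are a two-player game with exogenous state and a constant $c>0$ with the following property. For every label law and all $\alpha,\varepsilon\in(0,1]$, some fixed periodic sequence of rival actions forces the $\varepsilon$-greedy learner, started from the null table, to have
\[
\liminf_{n\to\infty}\E\,\Reg_n\ge c\,h .
\]
The bound is achieved by a deviation to one fixed action.
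\end{theorem}

So along a sequence of label laws, $\varepsilon$-greedy Q-learning can be tuned to have vanishing regret in all games if and only if $h\to0$. This is true of both external regret and swap regret.

\begin{theorem}[Second Homogenization]\label{t3}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a3}, let $\zeta$ be a regular tracing path from $z_0$ on $[0,\theta^*]$.
\begin{enumerate}
\item[(a)] The ODE \eqref{eq:ode} satisfies $|z_t-\zeta(\theta_t)|\le C\bar h$ for all $t\ge0$ with $\theta_t\le\theta^*$.
\item[(b)] Let $\lambda\in(0,1]$ and $n\ge1$. With probability at least $1-CKn\,e^{-c\lambda^2/\alpha}$, the stochastic process satisfies $|z_t-\zeta(\theta_t)|\le C(\bar h+\lambda)$ for all $t\le n$ with $\theta_t\le\theta^*$.
\item[(c)] If $F$ is globally regular and $\theta^*=1$, the stochastic process satisfies
\[
\sup_{t\ge0}\ \big(\E|z_t-\zeta(\theta_t)|^2\big)^{1/2}\le C(\bar h+\sqrt\alpha).
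\]
\end{enumerate}
\end{theorem}

When $\theta^*=1$, part (a) covers all times and names the equilibrium that is learned. The next statement shows that the spectral test in Lemma \ref{l2} is essentially sharp at an equilibrium.

\begin{proposition}\label{p1}
Under the same assumptions, let $z^*=F(z^*)$, with $\Phi$ of class $C^1$ near $q(z^*)$. For $h$ small enough, the rest point $Q(\ell)\equiv q(z^*)$ of \eqref{eq:ode} is linearly stable if $DF(z^*)$ has no real eigenvalue $\ge1$. It is linearly unstable if $DF(z^*)$ has a real eigenvalue $>1$ of odd algebraic multiplicity.
\end{proposition}

Lemmas \ref{l1} and \ref{l2} and Proposition \ref{p1} are proved in Appendix \ref{app}.

\subsection{Proof of Theorem \ref{t1}}

\begin{proof}
Write $\langle g\rangle=n^{-1}\E\sum_{t<n}g_t$. For $m$ a power of two, the \emph{$m$-blocks} are the sets $[jm,(j+1)m)\cap[0,n)$. Let $(\Pi_mq)_t$ be the average of $q_{t'}$ over the times $t'$ in the $m$-block of $t$ such that $s_{t'}=s_t$. On each sample path, the $\Pi_m$ are orthogonal projections onto a decreasing family of subspaces.

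For each label, let $m_\ell$ be the largest power of two not exceeding $\max\{1,\eta^2/(\alpha p_\ell)\}$. Let $M_\ell$ be the smallest power of two that is at least $1/(\eta\alpha p_\ell)$. The table of label $\ell$ barely moves during an $m_\ell$-block and forgets its past during an $M_\ell$-block.

\medskip\noindent\textbf{Step 1.} We show that, for most labels, the averages at these two scales nearly agree. Let $E_j=\langle|\Pi_{2^j}q-\Pi_{2^{j+1}}q|^2\rangle$. By orthogonality, $\sum_jE_j\le C$ and
\[
e_\ell:=\big\langle|\Pi_{m_\ell}q-\Pi_{M_\ell}q|^2\big\rangle=\sum_{j\,:\,m_\ell\le2^j<M_\ell}E_j .
\]
If $m_\ell\le 2^j<M_\ell$, then $\eta^22^{-j-1}<\alpha p_\ell<2^{-j}/\eta$. By Lemma \ref{l1}, for each $j$ these labels have total probability at most $Ch\log(2/\eta)$. Therefore
\begin{equation}\label{eq:energy}
\sum_\ell p_\ell e_\ell\le Ch\log(2/\eta).
\end{equation}

\noindent\textbf{Step 2.} We bound the motion of a table on short blocks. For an $m_\ell$-block $B$, let $O_B$ be the oscillation on $B$ of the vector formed by $\hQ_t(\ell)$ and by the laws $\sigma(\hQ_t(\ell,s,\cdot))$, $s\in\mathcal S$. We claim that $\E O_B\le C\eta$.

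If $m_\ell=1$, then $O_B=0$. Otherwise let $N$ count the times $t\in B$ with $\ell_{t-1}=\ell$, so that $\E N\le m_\ell p_\ell\le\eta^2/\alpha$. The table $\hQ_t(\ell)$ oscillates by at most $C\alpha N$ on $B$. If $\sigma$ is Lipschitz, this gives $\E O_B\le C\eta^2$. For a general rule we have $\eta=\alpha$ and $\E O_B\le C\,\Prob(N\ge1)\le C\eta$. This proves the claim.

Now $q-\Pi_{m_\ell}q$ sums to zero over the visits to each state in each $m_\ell$-block. Hence
\begin{equation}\label{eq:replace}
\E\Big|\frac1n\sum_{t<n}g_t\cdot(q-\Pi_{m_\ell}q)_t\Big|\le C\eta
\end{equation}
for every sequence of vectors $g_t$, adapted or not, whose oscillation over each such set of visits is at most $CO_B$.

\medskip\noindent\textbf{Step 3.} We show that most tables are accurate. Fix an entry $(\ell,s,a)$ and put $v_t=(\Pi_{M_\ell}q)_t(a)$, which is constant over the visits to $s$ in an $M_\ell$-block. Apply Lemma \ref{l3} below to each such block, with $v$ equal to this constant. Since $\alpha\le\eta$, we have $\alpha\sqrt{p_\ell M_\ell}\le\sqrt2$. There are at most $n/M_\ell+1\le 2n\eta\alpha p_\ell$ blocks. Summing over them gives
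\[
\big\langle w(\hX-v)^2\big\rangle\le\big\langle w(\hX-v)(q(a)-v)\big\rangle+C\eta .
\]
By \eqref{eq:replace}, we may replace $q$ by $\Pi_{m_\ell}q$ on the right at a cost $C\eta$. The inequality $2yy'\le y^2+y'^2$ and the bound $w\le1$ then yield $\langle w(\hX-v)^2\rangle\le e_\ell+C\eta$.

We have $w_t\ge\mathds 1\{s_t=s\}\,\varepsilon/\#\mathcal A^i$. Sum over $(s,a)$, pass from $\Pi_{M_\ell}$ to $\Pi_{m_\ell}$ by the triangle inequality, and use \eqref{eq:energy}. This gives
\begin{equation}\label{eq:calib}
\sum_\ell p_\ell\Big\langle\big|\hQ_t(\ell,s_t,\cdot)-(\Pi_{m_\ell}q)_t\big|^2\Big\rangle\le C\delta^2/\varepsilon .
\end{equation}

\noindent\textbf{Step 4.} Fix $\varphi$. Up to a martingale average whose $L^2$ norm is at most $Cn^{-1/2}\le C\eta$, the gain from $\varphi$ equals
\[
\sum_\ell p_\ell\,\frac1n\sum_{t<n}\sum_a\sigma\big(\hQ_t(\ell,s_t,\cdot)\big)(a)\,\big[q_t(\varphi(s_t,a))-q_t(a)\big].
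\]
In the term of label $\ell$, replace $q_t$ first by $(\Pi_{m_\ell}q)_t$ and then by $\hQ_t(\ell,s_t,\cdot)$. By \eqref{eq:replace}, \eqref{eq:calib} and the Cauchy--Schwarz inequality, the total error in $L^1$ is at most $C\delta/\sqrt\varepsilon$. After the replacement, each sum over $a$ is at most $\rho$. The number of maps $\varphi$ depends only on the game, so the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Each correlated equilibrium inequality corresponds to a player and a map $\varphi$ that changes one action in one state. This gives the first claim. For the second we use Hoffman's lemma \cite{hoffman}: the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. We apply it to the cone of nonnegative vectors that satisfy the inequalities of state $s$, which is the ray through $\pi^*_s$.
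\end{proof}

\subsection{Proof of Theorem \ref{t2}}

\begin{proof}
Let $H=16/(1-\gamma)$ and choose $k\ge1$ with $\gamma^{k+1}H\le1$. The states $0,1,\dots,k$ are visited cyclically, and we call a passage through state $0$ a \emph{round}. The learner has actions $\mathsf A$ and $\mathsf B$, and its reward is zero outside state $0$. In state $0$, the rival's actions $1,2,3$ give $(\mathsf A,\mathsf B)$ the respective rewards
\[
(-8,-8),\qquad(0,-16),\qquad(0,8).
\]
By induction, the entries of state $j\ge1$ are bounded by $\gamma^{k+1-j}H$. So in every round the target $Y_t$ is within $1$ of the reward. Let $Q_{\mathsf A},Q_{\mathsf B}$ be the entries of a given label in state $0$. Then always $Q_{\mathsf A}\in[-9,1]$ and $Q_{\mathsf B}\le9$. We bound from below the gain from always playing $\mathsf B$.

\medskip\noindent\textbf{Step 1.} If $\varepsilon\ge10^{-6}h$, the rival always plays $3$. Exploration alone then makes the expected gain at least $4\varepsilon$ per round.

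Assume now that $\varepsilon<10^{-6}h$, and choose $u\le1$ such that the labels with $p_\ell\in[u,2u]$ have total probability $h$. The rival repeats three phases. It plays $1$ for $m$ rounds, then $2$ for $m$ rounds, then $3$ for $M$ rounds, where
\[
m=\lceil400/(\alpha u)\rceil,\qquad M=\lfloor1/(32\alpha\varepsilon u)\rfloor .
\]
Note that $m/M\le401\cdot64\,\varepsilon\le h/16$.

Fix a label with $p_\ell\in[u,2u]$ and one cycle of three phases. In each of the first two phases, the number of its non-exploratory visits is binomial with mean at least $200/\alpha$. By Chebyshev's inequality it exceeds $24/\alpha$ with probability at least $49/50$. In the third phase, the number of its exploratory visits has mean at most $1/(16\alpha)$, so it is less than $1/(4\alpha)$ with probability at least $3/4$. All three events hold with probability at least $1/2$, and we assume them in the next step.

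\medskip\noindent\textbf{Step 2.} In the first phase, $(Q_{\mathsf A}+7)_++(Q_{\mathsf B}+7)_+$ is at most $24$ and never increases. While the larger entry exceeds $-6$, each non-exploratory visit decreases it by at least $\alpha$. So the phase ends with $Q_{\mathsf B}\le-6$.

In the second phase, $Q_{\mathsf B}\le-6$ persists. The quantity $(Q_{\mathsf B}+15)_++(-1-Q_{\mathsf A})_+$ is at most $17$ and never increases. While $Q_{\mathsf A}<-2$, each non-exploratory visit decreases it by at least $\alpha$, because $\mathsf B$ can be chosen only if $Q_{\mathsf B}\ge Q_{\mathsf A}\ge-9$. So the phase ends with $Q_{\mathsf A}\ge-2$.

In the third phase, $Q_{\mathsf A}\ge-2$ persists, and after $j$ plays of $\mathsf B$ we have $Q_{\mathsf B}\le-6+15\alpha j$. There are fewer than $1/(4\alpha)$ exploratory visits, so $\mathsf A$ remains the unique maximizer throughout the phase.

\medskip\noindent\textbf{Step 3.} The current label and exploration coin are independent of the past. Hence in each round of the third phase, $\mathsf A$ is played with probability at least $h/4$. The deviation then gains $8$. It gains nothing in the first phase and loses at most $16$ per round in the second. The expected gain per cycle is therefore at least $2hM-16m\ge hM$, and a cycle lasts at most $2M(k+1)$ iterations.
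\end{proof}

\subsection{Proof of Theorem \ref{t3}}

\begin{proof}
The argument is a Gr\"onwall inequality that runs over time scales instead of time. We treat the three parts together, using the noise variables $\Xi_t(\ell)$ of Lemma \ref{l4} below.
\begin{itemize}
\item In (a), let $\|\cdot\|=|\cdot|$ and $\lambda=0$.
\item In (b), we may assume $\lambda\ge\sqrt\alpha$, since otherwise the claim is empty for $C$ large. We fix an outcome with $\Xi_t(\ell)\le\lambda$ for all $\ell$ and all $t\le n$, and let $\|\cdot\|=|\cdot|$. By a union bound, these outcomes have the stated probability.
\item In (c), let $\|\cdot\|$ be the $L^2$ norm and $\lambda=C\sqrt\alpha$.
\end{itemize}
In each case $\|\Xi_t(\ell)\|\le\lambda$ at all relevant times. Put $\Delta=\bar h+\lambda$. Since $Z$ is bounded, we may assume that $\Delta$ is smaller than any given constant.

\medskip\noindent\textbf{Step 1.} Given a duration $d>0$, call $\ell$ \emph{fast} if $\alpha p_\ell d\ge2/h$ and \emph{slow} if $\alpha p_\ell d\le h$. By Lemma \ref{l1}, the other labels have total probability at most $C\bar h$. Since $e^{-1/h}\le h$, it follows that
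\begin{equation}\label{eq:clock}
\Big|\theta_d-\sum_{\ell\text{ fast}}p_\ell\Big|\le C\bar h,\qquad 0\le\theta_d-\theta_{d/2}\le C\bar h .
\end{equation}

In (a) and (b), fix a time $t_1$ with $\theta_{t_1}\le\theta^*$, and with $t_1\le n$ in (b). Assume for now that
\begin{equation}\label{eq:boot}
|z_t-\zeta(\theta_t)|\le r/2\qquad\text{for all }t\le t_1 .
\end{equation}
By \eqref{eq:clock} and the uniform continuity of $\zeta$, the point $z_{t'}$ is within $r$ of $\zeta(\theta_t)$ whenever $t/2\le t'\le t\le t_1$. This justifies each use of \eqref{eq:reg} below. In (c) no such hypothesis is needed, and we take $t_1=\infty$.

For each label put $d_\ell=1/(h\alpha p_\ell)$ and
\[
\omega_\ell=\sup\big\{\|z_t-z_{t'}\|\ :\ t\le t_1,\ \ 0\le t-t'\le\min(d_\ell,t/2)\big\}.
\]

\noindent\textbf{Step 2.} We compare one table with the current target. Let $t\le t_1$ satisfy $\alpha p_\ell t\ge2/h$, which means $d_\ell\le t/2$. Iterate \eqref{eq:forget}, with $v=q(z_t)$, over the $\lfloor d_\ell/L_\ell\rfloor\ge1/(2h)-1$ consecutive intervals of length $L_\ell$ that end at $t$. The starting value contributes at most $Ce^{-c/h}\le Ch$. Each interval contributes at most $C(\omega_\ell+\lambda)$ in norm, with geometrically decreasing weights. Since $\Phi$ is Lipschitz, we obtain
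\begin{equation}\label{eq:track}
\big\|\Phi(\hQ_t(\ell))-F(z_t)\big\|\le C(\omega_\ell+\Delta).
\end{equation}

\noindent\textbf{Step 3.} We bound each $\omega_k$ by those of the more frequent labels. Let $t\le t_1$ and $0<d=t-t'\le\min(d_k,t/2)$. Split the sum
\[
z_t-z_{t'}=\sum_\ell p_\ell\big[\Phi(\hQ_t(\ell))-\Phi(\hQ_{t'}(\ell))\big]
\]
according to the duration $d$. The slow labels contribute at most $C\Delta$ by \eqref{eq:slow}, and the intermediate ones at most $C\bar h$. A fast label has $p_\ell\ge2p_k$, hence $\ell<k$. Since $t'\ge d$, it satisfies \eqref{eq:track} at both $t$ and $t'$. Together with \eqref{eq:clock}, this gives
\[
\big\|z_t-z_{t'}-\theta_d\big(F(z_t)-F(z_{t'})\big)\big\|\le C\Delta+C\sum_{\ell<k}p_\ell\,\omega_\ell .
\]
We apply \eqref{eq:reg} with $u=\theta_d\le\theta_t$ and take the supremum, which yields
\[
\omega_k\le C\Delta+C\sum_{\ell<k}p_\ell\,\omega_\ell .
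\]
By induction on $k$, we conclude that $\omega_k\le C\Delta\prod_{\ell<k}(1+Cp_\ell)\le Ce^C\Delta$ for every $k$.

\medskip\noindent\textbf{Step 4.} Now split $z_t=\sum_\ell p_\ell\Phi(\hQ_t(\ell))$ according to the duration $t$. For fast labels, $\Phi(\hQ_t(\ell))$ is within $C\Delta$ of $F(z_t)$, by Steps 2 and 3. For slow labels it is within $C\Delta$ of $z_0$, by \eqref{eq:slow}. Using \eqref{eq:clock} again,
\[
\big\|z_t-\theta_tF(z_t)-(1-\theta_t)z_0\big\|\le C\Delta .
\]
Subtracting \eqref{eq:trace} and applying \eqref{eq:reg} with $u=\theta_t$ gives $\|z_t-\zeta(\theta_t)\|\le C\Delta$ for all $t\le t_1$. The constant does not depend on $t_1$. This proves (c).

\medskip\noindent\textbf{Step 5.} It remains to remove \eqref{eq:boot}. It holds for $t_1=0$, and for small $\Delta$, Step 4 improves its right side to $r/4$. In (a) the error is continuous in $t$. In (b), one iteration moves $z_t$ and $\theta_t$ by at most $C\alpha\le C\Delta$, so it changes the error by less than $r/4$. In both cases \eqref{eq:boot} therefore holds for every admissible $t_1$.
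\end{proof}

\subsection{Additional Lemmas}

\begin{lemma}\label{l3}
Under Assumption \ref{a1}, fix an entry $(\ell,s,a)$ and a deterministic interval of times $B$. There is a random variable $\Gamma$ with $\E\Gamma\le C(1+\alpha\sqrt{p_\ell\,\#B})$ such that, simultaneously for all $v\in[-H,H]$,
\[
\sum_{t\in B}w_t(\hX_t-v)^2\le\sum_{t\in B}w_t(\hX_t-v)(q_t(a)-v)+C\alpha\,\#B+\frac{\Gamma}{\alpha p_\ell}.
\]
\end{lemma}

\begin{lemma}\label{l4}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a3}, let $L_\ell=\lceil1/(\alpha p_\ell)\rceil$. There are random variables $\Xi_t(\ell)\in[0,1]$, with $\Prob(\Xi_t(\ell)>\lambda)\le Ce^{-c\lambda^2/\alpha}$ for all $\lambda>0$, such that
\begin{align}
|\hQ_{t+j}(\ell)-\hQ_t(\ell)|&\le C\big(\alpha p_\ell j+\Xi_t(\ell)\big)\qquad(0\le j\le L_\ell),\label{eq:slow}\\
|\hQ_{t+L_\ell}(\ell)-v|&\le e^{-c}|\hQ_t(\ell)-v|+\alpha p_\ell\sum_{t\le j<t+L_\ell}|q(z_j)-v|+C\,\Xi_t(\ell),\label{eq:forget}
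\end{align}
simultaneously for all profiles of tables $v$ with entries in $[-H,H]$. The ODE satisfies the same bounds with $\Xi=0$ and an integral in place of the sum.
\end{lemma}

Both lemmas are proved in Appendix \ref{app}.

\section{Examples: Collusion and Equilibrium Selection} \label{sec4}

\subsection{Description}

\paragraph{Bertrand competition.} Two or more firms choose prices in $\{1,\dots,J\}$. In the exogenous demand state $s$, the firms that quote the lowest price $j$ share a profit $P_s(j)>0$ equally. We assume that undercutting pays: $P_s(j-1)>P_s(j)/2$ for $j>1$. Let the firms use Zipf labels and the $\varepsilon$-greedy parameters of Theorem \ref{t1}. For every discount factor and all initial tables, the expected long-run frequency of prices above $1$ is then $\mathcal O((\log\log K/\log K)^{1/3})$.

\paragraph{Repeated games with memory.} Let the state be the last $k$ joint actions of a stage game. Patient players can then sustain collusion by punishments, and a regret bound does not exclude this. Theorem \ref{t3} shows that the punishments need not be learned. Let $f$ be the softmax response map of the stage game.

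\begin{corollary}\label{c2}
Let the agents use softmax rules and initial tables that depend on neither the label nor the history. Suppose that $f$ has a tracing path $\bar x$ from $x_0$ on $[0,1]$ that passes the test of Lemma \ref{l2}(ii), and that each player has a unique best reply along it. Then for every $k$ and every $\gamma<1$, the ODE satisfies
\[
\sup_{t\ge0}\ \max_s|x_t(s)-\bar x(\theta_t)|\le C\bar h,
\]
and Theorem \ref{t3}(b) applies with the same path.

The hypothesis holds if each player has an action that is strictly dominant with margin $g>0$, and $\tau$ is below a threshold that depends only on the stage game. Along the ODE, after any history, player $i$ then plays the other actions with probability at most $1-\theta_t+\varepsilon+\#\mathcal A^ie^{-g/\tau}+C\bar h$.
\end{corollary}

This covers every prisoner's dilemma, both with optimistic initial tables and with the history-independent initialization of \cite{calvano}.

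\paragraph{Games with cycles.} With one state and softmax rules, $F$ is globally regular in two notable cases, so Theorem \ref{t3}(c) applies at every iteration. The first is the class of monotone games, which includes zero-sum games on networks. The second is Jordan's game \cite{jordan}, where player 1 earns $1$ for matching the coin of player 2, player 2 for matching player 3, and player 3 for differing from player 1. This game is the standard obstruction to uncoupled learning on the space of mixed strategies \cite{hartmascolell}. Here the tables supply the extra state variables which are known to be able to overcome it \cite{toonsi}.

\paragraph{Coordination.} Consider a symmetric $2\times2$ coordination game with a strictly risk-dominant action, played with softmax rules from null tables. The tracing path is regular on $[0,1]$, and its endpoint tends to the risk-dominant equilibrium as $\varepsilon,\tau\to0$.

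\subsection{Verification of the Assumptions}

\paragraph{Bertrand competition.} Suppose that a correlated equilibrium recommends some price above $1$, and let $j$ be the highest recommended price. A firm that is told $j$ earns something only if all its rivals quote $j$. If this has positive conditional probability, the firm gains by quoting $j-1$. Otherwise it gains by quoting $1$. So the only correlated equilibrium has all prices equal to $1$, and Corollary \ref{c1} and Lemma \ref{l1} apply.

\paragraph{Proof of Corollary \ref{c2}.} Assumption \ref{a3} holds, since any history can be produced in $k$ steps. Let $r^i(x)$ be the vector of stage rewards of player $i$ against $x^{-i}$. Let $\bar V^i(\theta)$ solve
\[
\bar V^i=\theta\big(\max_a r^i(\bar x(\theta))(a)+\gamma\bar V^i\big)+(1-\theta)V_0^i .
\]
Softmax is unchanged when a constant is added to all entries. So the pair $(\bar x,\bar V)$, copied in every state, is a tracing path $\zeta$. Best replies are unique along it, so $F$ is $C^1$ near it.

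Write $s\cdot(a,b)$ for the state that follows $s$ and the joint action $(a,b)$. Since $\bar V$ does not depend on the state, the derivative of $q$ at $\zeta(\theta)$ in the direction $(\dot x,\dot V)$ is
\[
\dot q^i(s,a)=\big(Dr^i\,\dot x(s)\big)(a)+\gamma\sum_b\bar x^{-i}(b)\,\dot V^i\big(s\cdot(a,b)\big).
\]
Let $W_j$ be the space of directions that depend only on the last $j$ joint actions. For a direction in $W_j$ with $j\ge1$, the second term depends on $s$ only through its last $j-1$ joint actions. (This is a linear form of the unravelling argument of \cite{bhaskar}.) Hence $DF$ preserves each $W_j$.

On $W_j/W_{j-1}$, the map $DF$ acts state by state as $(\dot x,\dot V)\mapsto(Df\,\dot x,B\dot x)$ for some matrix $B$. On $W_0$ it acts as $(\dot x,\dot V)\mapsto(Df\,\dot x,B\dot x+\gamma\dot V)$. So every eigenvalue of $DF$ is $0$, $\gamma$ or an eigenvalue of $Df$. By Lemma \ref{l2}(ii) the path is regular, and Theorem \ref{t3} applies.

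With dominant actions, best replies are unique and $|Df|\le C\tau^{-1}e^{-g/\tau}$ everywhere, where $C$ depends only on the stage game. For small $\tau$ the map $f$ is thus a contraction, so its path exists on $[0,1]$ and passes the test. Finally, $f^i$ gives the dominated actions probability at most $\varepsilon+\#\mathcal A^ie^{-g/\tau}$, and the last bound follows from \eqref{eq:trace}. \qed

\paragraph{Games with cycles.} A game is monotone if $(x-x')\cdot(r(x)-r(x'))\le0$ for all $x,x'$, where $r=(r^i)_i$. The softmax rule is the gradient of a convex function and is $1/\tau$-Lipschitz, so $(\sigma(v)-\sigma(v'))\cdot(v-v')\ge\tau|\sigma(v)-\sigma(v')|^2$. Put $e=x-x'-u(f(x)-f(x'))$. Then
\[
\tau u^2|f(x)-f(x')|^2\le(x-x'-e)\cdot(r(x)-r(x'))\le C|e|\,|x-x'| .
\]
Hence $|x-x'|\le|e|+C(|e|\,|x-x'|)^{1/2}$, which implies \eqref{eq:reg} for $f$.

In Jordan's game, $f(x)=(\psi(x_2),\psi(x_3),1-\psi(x_1))$ with $\psi$ increasing and Lipschitz. So $f(x)-f(x')=D(x-x')$ for a cyclic matrix $D$ with bounded entries $b_1,b_2,-b_3$, where each $b_j\ge0$. Since $\det(\mathrm{Id}-uD)=1+u^3b_1b_2b_3\ge1$, inequality \eqref{eq:reg} holds for $f$. In both cases Lemma \ref{l2}(iii) concludes.

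\paragraph{Coordination.} Let $y$ be the probability of the risk-dominant action and $\psi(y)$ the response to it. The function $\psi$ is an increasing logistic curve whose inflection point is below $1/2$. It is therefore concave on $[1/2,1]$, with $\psi(1/2)>1/2$. For $\theta>0$, the concave function $\theta\psi(y)+(1-\theta)/2-y$ is positive at $1/2$ and negative at $1$. It has a single root in between, which is continuous in $\theta$ and satisfies $\theta\psi'(y)<1$. The eigenvalues of $Df$ at $(y,y)$ are $\pm\psi'(y)$, so the path is regular. Its endpoint is at least $\psi(1/2)$, which tends to $1$ as $\varepsilon,\tau\to0$.

\section{Discussion} \label{sec5}

Whether Q-learning is a no-regret algorithm depends on the frequencies of its inputs, even when those inputs carry no information. The number of states does not settle the matter, since equally likely labels have $h=1$. Conclusions drawn from simulations with a few states of comparable frequency may therefore fail for algorithms that are fed heavy-tailed private data. Such data also give a way to suppress collusion that needs neither counterfactual feedback nor a change to the update rule.

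The effect is slow. By Lemma \ref{l1} and Theorem \ref{t2}, the number of labels needed for a worst-case guarantee is exponential in the inverse of the accuracy. Our constants are not optimized, and we make no claim about the size of the effect for moderate $K$. The labels must also be private. With a common label and $\gamma=0$, the agents would simply run $K$ separate copies of a stateless game.

We do not prove convergence to Nash equilibrium in all games. Theorem \ref{t1} holds everywhere, but for exogenous states it gives only correlated equilibrium, and in general it only excludes profitable one-shot deviations as valued by the agent. Theorem \ref{t3} stops where the path ceases to be regular, and what follows a fold remains open. Finally, Corollary \ref{c2} covers all times for the ODE, but only times exponential in $1/\alpha$ for the stochastic process. Later, a rare fluctuation could still carry the agents to a collusive equilibrium.

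\begin{thebibliography}{99}

\bibitem{calvano} E. Calvano, G. Calzolari, V. Denicol\`o and S. Pastorello. Artificial intelligence, algorithmic pricing, and collusion. \emph{American Economic Review}, 110, 2020.

\bibitem{banchio} M. Banchio and G. Mantegazza. Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

\bibitem{kerzreho} Y. Kerzreho. Homogenization of multi-agent learning dynamics in finite-state Markov games. arXiv:2506.21079, 2025.

\bibitem{dolgopolov} A. Dolgopolov. Reinforcement learning in a prisoner's dilemma. \emph{Games and Economic Behavior}, 144, 2024.

\bibitem{xuzhao} Z. Xu and W. Zhao. Memoryless algorithmic collusion: sure to fail, slow to fall. arXiv:2409.01147, version of August 2026.

\bibitem{fostervohra} D. Foster and R. Vohra. Calibrated learning and correlated equilibrium. \emph{Games and Economic Behavior}, 21, 1997.

\bibitem{hartline} J. Hartline, S. Long and C. Zhang. Regulation of algorithmic collusion. \emph{ACM Symposium on Computer Science and Law}, 2024.

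\bibitem{nisan} N. Nisan and E. Zerah. Domination-avoiding learning agents cannot collude. arXiv:2606.01275, 2026.

\bibitem{xuzhangzhao} Z. Xu, M. Zhang and W. Zhao. Artificial intelligence, data and competition. arXiv:2403.06150, version of August 2026.

\bibitem{harsanyi} J. Harsanyi. The tracing procedure: a Bayesian approach to defining a solution for $n$-person noncooperative games. \emph{International Journal of Game Theory}, 4, 1975.

\bibitem{hs} J. Harsanyi and R. Selten. \emph{A General Theory of Equilibrium Selection in Games}. MIT Press, 1988.

\bibitem{drucker} A. Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Transactions on Computation Theory}, 5, 2013.

\bibitem{dagan} Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich. From external to swap regret 2.0: an efficient reduction for large action spaces. \emph{STOC}, 2024.

\bibitem{pengrub} B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. \emph{STOC}, 2024.

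\bibitem{peng} B. Peng. High dimensional online calibration in polynomial time. Preprint, 2025.

\bibitem{fishelson} M. Fishelson, N. Golowich, M. Mohri and J. Schneider. High-dimensional calibration from swap regret. arXiv:2505.21460, 2025.

\bibitem{leslie} D. Leslie and E. Collins. Convergent multiple-timescales reinforcement learning algorithms in normal form games. \emph{Annals of Applied Probability}, 13, 2003.

\bibitem{atay} F. Atay. Distributed delays facilitate amplitude death of coupled oscillators. \emph{Physical Review Letters}, 91, 2003.

\bibitem{herings} P. J.-J. Herings and R. Peeters. Stationary equilibria in stochastic games: structure, selection, and computation. \emph{Journal of Economic Theory}, 118, 2004.

\bibitem{watkins} C. Watkins and P. Dayan. Q-learning. \emph{Machine Learning}, 8, 1992.

\bibitem{hoffman} A. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49, 1952.

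\bibitem{jordan} J. Jordan. Three problems in learning mixed-strategy Nash equilibria. \emph{Games and Economic Behavior}, 5, 1993.

\bibitem{hartmascolell} S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. \emph{American Economic Review}, 93, 2003.

\bibitem{toonsi} S. Toonsi and J. Shamma. Higher-order uncoupled learning dynamics and Nash equilibrium. arXiv:2506.10874, 2025.

\bibitem{bhaskar} V. Bhaskar, G. Mailath and S. Morris. A foundation for Markov equilibria in sequential games with finite social memory. \emph{Review of Economic Studies}, 80, 2013.

\bibitem{freedman} D. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3, 1975.

\end{thebibliography}

\appendix
\section{Additional Proofs}\label{app}

\subsection{Lemma \ref{l1}}

\begin{proof}
The interval $[u,\Lambda u]$ is covered by $1+\lfloor\log_2\Lambda\rfloor$ intervals of the form $[u',2u']$, which gives the first claim. The labels with $p_\ell\ge1/(2K)$ have total probability at least $1/2$, so $1/2\le h(2+\log_2K)$. Under Zipf's law, labels whose frequencies are within a factor two lie in some set $\{j,\dots,2j\}$. The sum of $1/\ell$ over this set is at most $2$, and the normalizing constant exceeds $\log K$.
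\end{proof}

\subsection{Lemma \ref{l2}}

\begin{proof}
(i) Suppose that \eqref{eq:reg} holds on all of $Z$ for $u\le\theta^*$. Brouwer's theorem gives a solution of \eqref{eq:trace} for each $\theta\le\theta^*$, and \eqref{eq:reg} shows that it is unique and Lipschitz in $\theta$. This applies when $\theta^*\operatorname{Lip}(F)\le1/2$, and with $\theta^*=1$ when $F$ is globally regular.

(ii) The matrices $\mathrm{Id}-uDF(\zeta(\theta))$, for $0\le u\le\theta\le\theta^*$, form a compact set of invertible matrices, so their inverses are bounded. Within distance $r$ of $\zeta(\theta)$ we have $|F(z)-F(z')-DF(\zeta(\theta))(z-z')|\le o(1)|z-z'|$ as $r\to0$, uniformly in $\theta$. This gives \eqref{eq:reg}.

(iii) With one state, the continuation value is the same for all actions and does not affect softmax. So $F(x,V)=(f(x),G(x)+\gamma V)$ with $G$ Lipschitz. A path for $f$ determines the $V$ component of \eqref{eq:trace} uniquely and continuously. Let $(e_x,e_V)$ be the vector on the left of \eqref{eq:reg}. The inequality for $f$ gives $|x-x'|\le C|e_x|$, and then $(1-\gamma)|V-V'|\le|e_V|+C|x-x'|$.
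\end{proof}

\subsection{Lemma \ref{l3}}

\begin{proof}
Write $(X_{t+1}-v)^2-(X_t-v)^2=A_t+vA'_t$, where $A_t=X_{t+1}^2-X_t^2$ and $A_t'=-2(X_{t+1}-X_t)$. Since $X_t=\hX_t$ when $I_t=1$, this quantity equals
\[
2\alpha I_t(\hX_t-v)(Y_t-\hX_t)+\alpha^2I_t(Y_t-\hX_t)^2 .
\]
By \eqref{eq:step}, simultaneously for all $v\in[-H,H]$,
\[
\E[A_t\mid\F_t]+v\,\E[A_t'\mid\F_t]\le2\alpha p_\ell w_t\Big[(\hX_t-v)(q_t(a)-v)-(\hX_t-v)^2\Big]+C\alpha^2p_\ell .
\]
Let $\Sigma=\sum_{t\in B}(A_t-\E[A_t\mid\F_t])$, and define $\Sigma'$ in the same way from $A_t'$. The variables $A_t,A_t'$ are $\F_{t+2}$-measurable and bounded by $C\alpha I_t$. So the centered terms are orthogonal when their indices differ by at least two, and $\E\Sigma^2+\E\Sigma'^2\le C\alpha^2p_\ell\,\#B$.

The sum of $A_t+vA_t'$ over $B$ telescopes and is at least $-4H^2$. Summing the inequality above over $B$ and dividing by $2\alpha p_\ell$ proves the lemma, with $\Gamma=4H^2+|\Sigma|+H|\Sigma'|$.
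\end{proof}

\subsection{Lemma \ref{l4}}

We use Freedman's inequality \cite{freedman}. If a martingale starts at $0$, has increments bounded by $b$, and has conditional variances summing to at most $\mathsf v$, then its absolute value reaches $y$ with probability at most $2\exp(-y^2/(2\mathsf v+2by))$.

\begin{proof}
Fix a player and an entry $(\ell,s,a)$, write $L=L_\ell$, and note that $1\le\alpha p_\ell L\le2$. Let
\[
D_j=I_j(Y_j-\hX_j)-\E[I_j(Y_j-\hX_j)\mid\F_j],\qquad N=\alpha\max_{k\le L}\Big|\sum_{t\le j<t+k}D_j\Big|.
\]
The $D_j$ with $j$ even are bounded martingale differences with conditional variances at most $Cp_\ell$, and so are those with $j$ odd. Freedman's inequality gives $\Prob(N>\lambda)\le4e^{-c\lambda^2/\alpha}$ for $\lambda\le1$.

By exploration and Assumption \ref{a3}, the state $s$ is visited in any $\#\mathcal S$ consecutive times with conditional probability at least $c$. Apply Freedman's inequality to the indicators of such visits in disjoint groups of times. For $c_1>0$ small enough, we find that the event
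\[
\mathcal B=\Big\{\alpha p_\ell\sum_{t\le j<t+L}w_j<c_1\Big\}
\]
has probability at most $Ce^{-cL}\le Ce^{-c/\alpha}$.

Let $\Xi=\Xi_t(\ell)$ be the minimum of $1$ and $\alpha+\max(N+\mathds 1_{\mathcal B})$, where the maximum is over players and pairs $(s,a)$. It has the stated tail. If $\Xi=1$, both bounds follow from boundedness. Otherwise $\mathcal B$ fails. Put $\widetilde X_j=X_j-\alpha\sum_{t\le k<j}D_k$. Then $|\widetilde X_j-\hX_j|\le C\Xi$, and \eqref{eq:step} gives, for any number $v$,
\[
\widetilde X_{j+1}-v=(1-\alpha p_\ell w_j)(\widetilde X_j-v)+\alpha p_\ell w_j\big(q^i(z_j)(s,a)-v+\mathcal O(\Xi)\big).
\]
Each step moves $\widetilde X$ by at most $C\alpha p_\ell$, which gives \eqref{eq:slow}. Iterating, and using $\prod_j(1-\alpha p_\ell w_j)\le e^{-c_1}$, gives \eqref{eq:forget} entry by entry, and hence in norm.

For the ODE, the state chain is irreducible under every profile $x$ that respects the exploration bound. These profiles form a compact set, so $\mu_x(s)\ge c$. Each entry of \eqref{eq:ode} thus relaxes toward $q(z)$ at a rate between $c\alpha p_\ell$ and $\alpha p_\ell$, and both bounds follow by variation of constants.
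\end{proof}

\subsection{Proposition \ref{p1}}

\begin{proof}
Let $W$ be the positive diagonal matrix of the weights $\mu_x(s)\sigma^i(\cdot)(a)$ at the rest point. Let $J=Dq\,D\Phi$, which has the same nonzero eigenvalues as $DF(z^*)$, with the same multiplicities. The linearization of \eqref{eq:ode} is
\[
\frac{d}{dt}y_\ell=\alpha p_\ell W\Big(J\sum_kp_ky_k-y_\ell\Big).
\]
If $\operatorname{Re}\nu\ge0$, then $\alpha\nu$ is an eigenvalue exactly when
\[
\det(\mathrm{Id}-G(\nu)J)=0,\qquad\text{where}\quad G(\nu)=\sum_\ell p_\ell\cdot p_\ell W(\nu+p_\ell W)^{-1}.
\]
Let $u(y)=\sum_\ell p_\ell\cdot p_\ell/(y+p_\ell)$, which decreases continuously from $1$ to $0$ on $[0,\infty)$. The diagonal entries of $p_\ell W(\nu+p_\ell W)^{-1}$ and the number $p_\ell/(|\nu|+p_\ell)$ have modulus at most $1$. They are all within $Ch$ of $1$ if $p_\ell\ge|\nu|/h$, and within $Ch$ of $0$ if $p_\ell\le h|\nu|$. By Lemma \ref{l1}, uniformly on $\operatorname{Re}\nu\ge0$,
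\[
\det(\mathrm{Id}-G(\nu)J)=\det(\mathrm{Id}-u(|\nu|)J)+\mathcal O(\bar h).
\]
In the first case, $\det(\mathrm{Id}-uJ)$ is bounded away from zero for $u\in[0,1]$. For small $h$ there is then no eigenvalue with nonnegative real part. In the second case, $\det(\mathrm{Id}-uJ)$ takes both signs on $(0,1)$. For small $h$ the left side then takes both signs for real $\nu>0$, so there is a positive eigenvalue.
\end{proof}

\end{document}
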